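\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,tikz}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\G}{\mathcal{G}}
\newcommand{\SCG}{\mathcal{G}^{s}}
\newcommand{\Out}{\widehat{\mathcal{C}}}
\newcommand{\SX}{S_{\mathbb{X}}}
\newcommand{\SY}{S_{\mathbb{Y}}}
\newcommand{\SZ}{S_{\mathbb{Z}}}
\newcommand{\SW}{S_{\mathbb{W}}}

\title{Orientability of Causal Relations from Summary Causal Graphs:\\
A Proof Using a Single Triple}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The direction of an instantaneous causal relation between two time series cannot
always be learned from conditional independencies. A summary causal graph, which
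records which series influence which, often supplies the missing information.
Loranchet and Assaad characterized the pairs of series for which it always does,
through three lemmas that examine bidirected edges, self-loops and parents case by
case. We give a short proof of their theorem without this case analysis. Comparing
one triple of vertices in two Markov equivalent graphs shows that the ends of an
unoriented edge have the same parents in the summary causal graph, and the
condition on self-loops follows from this equality. The same triple also
establishes the theorem for the output of the temporal PC algorithm.
\end{abstract}

\section{Introduction}

In epidemiology, in patient monitoring and in many other fields, causes can act
faster than measurements are taken. The resulting time series then contain
instantaneous causal relations, whose direction is not revealed by the order of
the observations. This direction matters as soon as one wants to predict the
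outcome of an intervention.

Such a system is described by a full-time directed acyclic graph (FT-DAG), with one
vertex per series and time point. Conditional independencies determine this graph
only up to Markov equivalence \citep{Verma_1990}, and experts can often provide only
its summary causal graph (SCG), with one vertex per series \citep{Assaad_2024}.
Together, the two sources give a full-time maximally oriented partially directed
acyclic graph (FT-MPDAG). Which of its edges are certain to be oriented, whatever
the data turn out to be? \citet[Theorem~1]{Loranchet_2026} answered this question
with a necessary and sufficient condition on the SCG. Their proof, the only one we
know of, passes through three lemmas. It distinguishes cases according to the type
of edge in the SCG, the number of self-loops, the lags of the parents and their
adjacencies, and finds an orientation rule for each case.

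This paper proves the same theorem directly. An edge is unoriented when two
admissible FT-DAGs disagree on it. We select one parent that the two graphs have in
common, and obtain the whole criterion from the triple it forms with the disputed
edge. The only graphical result needed is the classical description of Markov
equivalence.

Section~\ref{sec:background} fixes the setting and Section~\ref{sec:main} gives the
proof. Section~\ref{sec:implications} carries the argument over to causal discovery
by orientation rules, and Section~\ref{sec:discussion} compares it with earlier work.

\section{Background}
\label{sec:background}

We work in the setting of \citet{Loranchet_2026}. Finitely many time series
$\SY=\{Y_{t_0},\dots,Y_{t_{\max}}\}$, with $t_0<t_{\max}$, are generated by a dynamic
structural causal model: each $Y_t$ is a function of its direct causes and of a noise
term. The FT-DAG $\G$ has an edge $X_{t'}\to Y_t$ for every direct cause $X_{t'}$ of
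$Y_t$. It is acyclic, and each such edge is either \emph{lagged} ($t'<t$) or
\emph{instantaneous} ($t'=t$). The \emph{skeleton} of $\G$ is the graph obtained by
forgetting directions. A triple $A\to B\leftarrow C$ of distinct vertices is a
\emph{collider}; it is \emph{shielded} if $A$ and $C$ are adjacent, and
\emph{unshielded} otherwise.

\begin{definition}[Summary causal graph, \citealp{Assaad_2024}]
The SCG $\SCG$ of an FT-DAG $\G$ has the time series as vertices, and contains
$\SX\to\SY$ if and only if $\G$ contains some edge $X_{t'}\to Y_t$. We then call $\G$
\emph{compatible} with $\SCG$.
\end{definition}

We write $\SX\rightleftarrows\SY$ when both directions are present, and $Pa(\SX,\SCG)$
for the set of parents of $\SX$. This set contains $\SX$ itself exactly when $\SX$ has
a \emph{self-loop} $\SX\to\SX$. Three standard assumptions are in force throughout.

\begin{assumption}[Causal sufficiency, \citealp{Spirtes_2000}]
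\label{a:sufficiency}
Each variable has its own noise term, and these terms are jointly independent.
\end{assumption}

\begin{assumption}[Faithfulness, \citealp{Spirtes_2000}]
\label{a:faithfulness}
The distribution has exactly the conditional independencies that the Markov condition
for $\G$ implies.
\end{assumption}

\begin{assumption}[Stationarity]
\label{a:stationarity}
The function generating $Y_t$ does not depend on $t$. Accordingly, every FT-DAG
considered here contains all the time shifts of its edges that fit in
$[t_0,t_{\max}]$.
\end{assumption}

Two DAGs are \emph{Markov equivalent} if they imply the same conditional
independencies. We use two classical facts.

\begin{fact}[\citealp{Verma_1990}]
\label{f:equivalence}
Two DAGs on the same vertices are Markov equivalent if and only if they have the same
skeleton and the same unshielded colliders.
\end{fact}

\begin{fact}[{\citealp[Theorem~5]{Meek_1995b}}]
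\label{f:existence}
Every finite DAG admits a faithful distribution, which can be taken on binary
variables.
\end{fact}

Fact~\ref{f:existence} only ensures that every FT-DAG can occur in
Definition~\ref{d:orientability} below, which the original proof assumes implicitly.
The appendix checks that the distribution can also be generated by time-invariant
mechanisms.

\begin{definition}[FT-MPDAG]
\label{d:mpdag}
Let $P$ be faithful to an FT-DAG $\G$ compatible with $\SCG$. An FT-DAG is
\emph{admissible} if it is Markov equivalent to $\G$ and compatible with $\SCG$. The
FT-MPDAG of $P$ and $\SCG$ has the skeleton of $\G$. An edge on which all admissible
FT-DAGs agree receives their common direction, and the other edges are unoriented.
\end{definition}

Compatibility includes the requirement that every edge of the SCG be realized in the
FT-DAG. \citet{Loranchet_2026} impose it through an orientation rule stated after
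their Definition~4, and their theorem depends on it.\footnote{In their Figure~2(e),
with edges $Y_{t-1}\to Y_t$, $Y_{t-1}\to X_t$ and $X_t\to Y_t$, this requirement is the
only reason why $X_t\to Y_t$ cannot be reversed. Our references to their paper follow
the numbering of the arXiv version.} They also describe the FT-MPDAG as the output of
an algorithm; Section~\ref{sec:implications} proves the theorem for that description
too.

\begin{definition}[$s$-orientability, \citealp{Loranchet_2026}]
\label{d:orientability}
Let $\mathbb{P}^*$ be the set of distributions faithful to some FT-DAG compatible with
$\SCG$. The relation between $X_t$ and $Y_t$ is \emph{$s$-orientable} from
$(\SCG,\mathbb{P}^*)$ if there is no $P\in\mathbb{P}^*$ for which the FT-MPDAG of $P$
and $\SCG$ contains the unoriented edge $X_t-Y_t$.
\end{definition}

\section{Main results}
\label{sec:main}

Since every FT-DAG has a faithful distribution, Definitions~\ref{d:mpdag}
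and~\ref{d:orientability} say that the relation between $X_t$ and $Y_t$ fails to be
$s$-orientable exactly when
\begin{equation}
\tag{$\star$}\label{eq:star}
\begin{gathered}
\text{there are Markov equivalent FT-DAGs $\G_1$ and $\G_2$, both compatible with $\SCG$,}\\
\text{with $X_t\to Y_t$ in $\G_1$ and $X_t\leftarrow Y_t$ in $\G_2$.}
\end{gathered}
\end{equation}
By stationarity, \eqref{eq:star} does not depend on $t$.

\begin{theorem}[{\citealp[Theorem~1]{Loranchet_2026}}]
\label{th:main}
Let $\SX$ and $\SY$ be distinct vertices of an SCG $\SCG$. Under
Assumptions~\ref{a:sufficiency}, \ref{a:faithfulness} and~\ref{a:stationarity}, the
relation between $X_t$ and $Y_t$ is \textbf{not} $s$-orientable from
$(\SCG,\mathbb{P}^*)$ if and only if
\begin{enumerate}
\item $\SCG$ contains $\SX\rightleftarrows\SY$,
\item $\SX$ and $\SY$ each have a self-loop, and
\item $Pa(\SX,\SCG)=Pa(\SY,\SCG)$.
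\end{enumerate}
\end{theorem}

\begin{proof}
Assume \eqref{eq:star}. Its two opposite edges give item~1. Take $t=t_{\max}$ and let
$\SZ\in Pa(\SX,\SCG)$, where $\SZ$ may be $\SX$ or $\SY$. By stationarity, $X_t$ has a
parent in $\SZ$ in each graph. Let $Z_{t'}$ be the \emph{earliest} vertex of $\SZ$
adjacent to $X_t$ in their common skeleton. It is a parent of $X_t$ in both graphs,
because $X_t\to Z_{t'}$ would force $t'=t$ and leave $X_t$ without a parent in $\SZ$.
Hence $Z_{t'}\neq Y_t$, and
\[
Z_{t'}\to X_t\to Y_t\ \text{ in }\G_1,
\qquad
Z_{t'}\to X_t\leftarrow Y_t\ \text{ in }\G_2.
\]
This triple is a collider in only one of the graphs, so $Z_{t'}$ and $Y_t$ are adjacent
by Fact~\ref{f:equivalence}. As $\G_1$ is acyclic, it contains $Z_{t'}\to Y_t$, so
$\SZ\in Pa(\SY,\SCG)$. Exchanging the roles of $X$ and $Y$ gives item~3. By item~1, the
common parent set contains both $\SX$ and $\SY$, which is item~2.

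Conversely, assume items~1 and~3. For every edge $\SZ\to\SW$ of $\SCG$, self-loops
included, draw $Z_{t-1}\to W_t$ for all $t>t_0$. Add $X_t\to Y_t$ for all $t$ to obtain
$\G_1$, or $X_t\leftarrow Y_t$ for all $t$ to obtain $\G_2$. Both graphs are acyclic,
since a directed cycle would lie within one time point, where there is a single edge.
They have the same skeleton, and are compatible with $\SCG$ by item~1. By item~3, $X_t$
and $Y_t$ have the same lagged parents, so every collider using the edge between them
is shielded. All other colliders are common to the two graphs.
Fact~\ref{f:equivalence} now gives \eqref{eq:star}.
\end{proof}

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=latex,
  v/.style={circle,draw,inner sep=0pt,minimum size=8.5mm,font=\small}]
\begin{scope}
\node[v] (x) at (0,-0.5) {$\SX$};
\node[v] (y) at (1.8,-0.5) {$\SY$};
\node[v] (z) at (0.9,-2.1) {$\SZ$};
\draw[->] (x) to[bend left=15] (y);
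\draw[->] (y) to[bend left=15] (x);
\draw[->] (z) -- (x);
\draw[->] (z) -- (y);
\path (x) edge[loop above] (x);
\path (y) edge[loop above] (y);
\node at (0.9,-3.5) {(a) SCG $\SCG$.};
\end{scope}
\foreach \i/\pos/\lab in {1/4.5/b,2/9/c}{
\begin{scope}[xshift=\pos cm]
\node[v] (zp\i) at (0,0) {$Z_{t-1}$};
\node[v] (xp\i) at (0,-1.3) {$X_{t-1}$};
\node[v] (yp\i) at (0,-2.6) {$Y_{t-1}$};
\node[v] (z\i) at (2,0) {$Z_t$};
\node[v] (x\i) at (2,-1.3) {$X_t$};
\node[v] (y\i) at (2,-2.6) {$Y_t$};
\draw[->] (xp\i) -- (x\i);
\draw[->] (xp\i) -- (y\i);
\draw[->] (yp\i) -- (x\i);
\draw[->] (yp\i) -- (y\i);
\draw[->,red] (zp\i) -- (x\i);
\draw[->,red] (zp\i) -- (y\i);
\node at (1,-3.5) {(\lab) FT-DAG $\G_{\i}$.};
\end{scope}}
\draw[->,blue] (x1) -- (y1);
\draw[->,blue] (xp1) -- (yp1);
\draw[->,blue] (y2) -- (x2);
\draw[->,blue] (yp2) -- (xp2);
\end{tikzpicture}
\caption{An SCG satisfying items~1--3, and two consecutive time points of the FT-DAGs
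built in the proof. The two FT-DAGs differ only in the blue edges.}
\label{fig:proof}
\end{figure}

Both halves of the proof can be seen in Figure~\ref{fig:proof}. The blue edge can be
reversed only if the red edge into $X_t$ comes with the red edge into $Y_t$, and once
all lagged edges into $X_t$ and $Y_t$ are paired in this way, nothing prevents the
reversal. If a maximal lag $\gamma_{\max}\geq 1$ is prescribed, the construction works
unchanged with that lag in place of $1$.

\section{Implications on Causal Discovery}
\label{sec:implications}

The proof above used no orientation rule. In practice, however, edges are oriented by
an algorithm, and \citet{Loranchet_2026} reason about a temporal version of the PC
algorithm \citep{Spirtes_2000}, called tPC. Given $\SCG$ and a distribution faithful to
a compatible FT-DAG $\G$, it recovers the skeleton of $\G$, directs lagged edges forward
in time, and orients the unshielded colliders. It then applies the four rules of
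\citet{Meek_1995a} and two rules derived from the SCG until nothing changes, repeating
each orientation at all time points. We need only the following rules, each of which
turns $X_t-Y_t$ into $X_t\to Y_t$ under the stated condition.
\begin{description}
\item[Meek-Rule 1.] Some edge $Z_{t'}\to X_t$ has $Z_{t'}$ not adjacent to $Y_t$.
\item[Meek-Rule 2.] There is a path $X_t\to Z_{t'}\to Y_t$.
\item[SCG-Rule 1.] $\SCG$ does not contain $\SY\to\SX$.
\item[SCG-Rule 2.] $\SCG$ contains $\SX\to\SY$, but no lagged edge goes from $\SX$
to $\SY$.
\end{description}
Every orientation made by tPC holds in all admissible FT-DAGs. For Meek's rules this is
Theorem~2 of \citet{Meek_1995a}; for the other steps it is immediate from
Fact~\ref{f:equivalence}, temporal order, compatibility and stationarity.

\begin{proposition}
\label{p:tpc}
Under the hypotheses of Theorem~\ref{th:main}, tPC leaves $X_t-Y_t$ unoriented for some
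$P\in\mathbb{P}^*$ if and only if items~1--3 hold.
\end{proposition}

\begin{proof}
If the items hold, take $P$ faithful to the graph $\G_1$ of \eqref{eq:star}. Both $\G_1$
and $\G_2$ are admissible, so tPC cannot orient the edge.

Conversely, suppose that the output $\Out$ contains $X_t-Y_t$; again we may take
$t=t_{\max}$. SCG-Rule~1 applies in neither direction, which gives item~1. Let
$\SZ\in Pa(\SX,\SCG)$, and let $Z_{t'}$ be the earliest vertex of $\SZ$ adjacent to
$X_t$. Then $Z_{t'}\to X_t$ is in $\Out$, by temporal order or by SCG-Rule~2, so
$Z_{t'}\neq Y_t$. As Meek-Rules~1 and~2 leave $X_t-Y_t$ unoriented, $Z_{t'}$ and $Y_t$
are joined by an edge other than $Y_t\to Z_{t'}$. This edge is either $Z_{t'}\to Y_t$,
and then belongs to $\G$, or has been left unoriented by SCG-Rule~1. Either way,
$\SZ\in Pa(\SY,\SCG)$. Items~3 and~2 follow as before.
\end{proof}

\section{Discussion}
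\label{sec:discussion}

We have derived the characterization of $s$-orientability from a single triple.
Theorem~\ref{th:main}, in both of its forms, is due to \citet{Loranchet_2026}. So are
the graph $\G_1$ used for the converse and the observation that every edge of the SCG
must be realized. The part of their proof closest to ours is their Lemma~3, which also
studies a triple formed with a parent. Three changes remove the case analysis. First,
item~2 follows from items~1 and~3, so the study of self-loops in their Lemma~2 is not
needed. Second, choosing the earliest neighbor treats lagged and instantaneous parents
at once. Third, comparing two FT-DAGs avoids having to find a rule that applies, in one
direction, and to check that no rule applies, in the other.

The principle that the ends of a reversible edge share their parents is classical. It
appears in the covered edges of \citet[Lemma~1]{Chickering_1995}, and the passage from
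$\G_1$ to $\G_2$ in our converse is a covered edge reversal at every time point.
\citet[Lemma~1]{Meek_1995a} showed that, without background knowledge, $A\to B-C$
implies $A\to C$ in the maximally oriented graph; Proposition~\ref{p:tpc} uses Rules~1
and~2 as the opening step of his proof does. \citet{Bang_2023} obtained related results
for tiered background knowledge, and \citet{Reale_2026} note that the ends of a
reversible instantaneous edge in a structural vector autoregression have the same lagged
parents. These statements do not cover the constraints that an SCG places on
instantaneous edges, and our proof does not invoke them.

The argument retains the limitations of the theorem. Stationarity is what brings each
edge of the SCG to the time point of the disputed edge, and an SCG containing an edge
that is never realized could leave no earliest neighbor to choose. Causal sufficiency is
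what lets us work with DAGs and Fact~\ref{f:equivalence}. Whether a similarly local
argument exists in the presence of hidden confounding is a natural question for further
work.

\appendix
\section*{Faithful distributions with time-invariant mechanisms}

Fact~\ref{f:existence} suffices for Definition~\ref{d:orientability} as stated. One may
also wish to restrict $\mathbb{P}^*$ to distributions generated by time-invariant
functions and noise laws. Any proof of the converse then needs such a distribution to
exist, a point that \citet{Loranchet_2026} leave implicit. The next proposition shows
that the restriction changes nothing.

\begin{proposition}
Every FT-DAG $\G$ is induced by a model satisfying Assumptions~\ref{a:sufficiency},
\ref{a:faithfulness} and~\ref{a:stationarity} with identically distributed noise terms.
\end{proposition}

\begin{proof}
By Fact~\ref{f:existence}, some binary distribution $Q$ is faithful to $\G$. It is
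generated by a binary model in which $Y_t$ is a function $g_{Y,t}$ of its parents and of
a noise $U^Y_t$, the noises being independent and uniform on $[0,1]$. We remove the
dependence on $t$ by letting each variable guess its own time.

Let $T=\{t_0,\dots,t_{\max}\}$. In the new model, variables take values in
$(T\times\{0,1\})\cup\{*\}$. The noise of $Y_t$ is $(\tau^Y_t,U^Y_t)$, where the guesses
$\tau^Y_t$ are uniform on $T$, independent of each other and of the $U$'s. The function
$f_Y$ has an argument $(Z,\ell)$ for each parent $Z_{t_{\max}-\ell}$ of $Y_{t_{\max}}$.
At time $t$, this argument receives $Z_{t-\ell}$, or $*$ if $t-\ell<t_0$. Given the noise
$(\tau,u)$, the function checks that, for each parent $Z_{\tau-\ell}$ of $Y_\tau$, the
argument $(Z,\ell)$ lies in $\{\tau-\ell\}\times\{0,1\}$. If so, it applies $g_{Y,\tau}$
to the bits of these arguments and to $u$, and returns the result paired with $\tau$.
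Otherwise it returns $*$. This function does not depend on $t$, and the resulting
distribution $P$ satisfies the Markov condition for $\G$.

Call $Y_t$ \emph{on time} if its value lies in $\{t\}\times\{0,1\}$. By induction along
a topological order, this happens exactly when $Y_t$ and all its ancestors guess their
times correctly, and the bit of $Y_t$ is then its value in the binary model. Hence, for
every set $\mathbb{W}$ of variables and every assignment $w$ of bits,
\[
P(\text{all of $\mathbb{W}$ is on time, with bits $w$})=|T|^{-m}\,Q(\mathbb{W}=w),
\]
where $m$ is the number of vertices that belong to $\mathbb{W}$ or are ancestors of it.

Suppose that $\mathbb{A}$ and $\mathbb{B}$ are independent given $\mathbb{C}$ under $P$,
for disjoint sets of variables. Their joint mass function then has the form
$\varphi(a,c)\psi(b,c)$. Restricting it to on-time values and taking
$\mathbb{W}=\mathbb{A}\cup\mathbb{B}\cup\mathbb{C}$ gives a factorization of the same form
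for $Q$. The independence therefore holds under $Q$, and so is implied by $\G$. Thus $P$
is faithful to $\G$. In particular, no edge of $\G$ is superfluous, so the model induces
exactly $\G$.
\end{proof}

\end{document}
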